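# Monotonic Gittins in the Heavy-Traffic M/G/k Beyond Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean response time in the M/G/k queue when job sizes are unknown. Scully, Grosof, and Harchol-Balter proved that the monotonic Gittins policy (M-Gittins) is optimal in heavy traffic for certain finite-variance job size distributions. Later work proved the same for the Gittins policy when the job size $X$ satisfies $\mathbf E[X^2\log^+X]<\infty$.

We show that for fixed $k$, the ratio between the mean response times of M-Gittins on $k$ servers and on one pooled server tends to $1$ in heavy traffic, uniformly over finite-mean distributions. Our only regularity assumption is that the rank function has locally finitely many pieces. We deduce that M-Gittins is heavy-traffic optimal in the M/G/k if $X$ has finite variance, a regularly varying tail, or an eventually nonincreasing hazard rate. This covers every Pareto distribution with finite mean. We also show that no finite moment of order below $2$ suffices, by itself, for M-Gittins to match the single-server optimum.

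## 1 Introduction

When job sizes are unknown, the Gittins policy minimizes mean response time in the M/G/1 [3, 12]. No optimal policy is known for the M/G/k. One therefore looks for a policy whose performance, as the load $\rho$ tends to $1$, matches that of Gittins on a single server of the same total speed.

Two lines of work provide such policies.

- Scully, Grosof, and Harchol-Balter [10] introduce M-Gittins and prove that
$$\lim_{\rho\to1}\frac{\mathbf E[T^{\text{M-Gittins-}k}]}{\mathbf E[T^{\text{Gittins-}1}]}=1\tag{1.1}$$
for three classes of finite-variance distributions. They ask whether their conditions can be weakened.
- Subsequent papers [11, 9, 6] show that running Gittins itself on $k$ servers adds $O(k\log\frac1{1-\rho})$ to the mean number of jobs. They conclude that Gittins is heavy-traffic optimal if $\mathbf E[X^2\log^+X]<\infty$.

Both approaches meet the same obstacle. For Pareto sizes with infinite variance, the optimal mean response time is itself $\Theta(\log\frac1{1-\rho})$ [10, Theorem 3.3], so a logarithmic error cannot be neglected. This leads to our question:

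> *Does splitting one server into $k$ cost M-Gittins a constant factor in heavy traffic when job sizes have infinite variance?*

We show that it does not. The proof has two main steps. First, a correlation inequality bounds the cost of having $k$ servers by how often high-priority jobs leave *two* servers free, relative to how often they leave one free. Second, an argument that inserts a single job shows that this ratio is small at almost every priority level, in the regime where logarithmic errors matter.

Our contributions are as follows. Each assumes that $\mathbf E[X]<\infty$, that $k$ is fixed, and that rank functions have locally finitely many pieces (Assumption 2.1).

- We prove (1.1) for all distributions with finite variance, a regularly varying tail, or an eventually nonincreasing hazard rate (Theorem 3.1).
- We prove that M-Gittins-$k$ and M-Gittins-1 have asymptotically equal mean response times, uniformly over distributions (Theorem 3.2).
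- For every tail exponent in $(1,2)$, we give a distribution for which (1.1) fails (Theorem 3.3).

Section 3 states the results and compares them with earlier ones. Section 4 derives them from intermediate results, which Sections 5–7 prove.

## 2 Preliminaries

Jobs arrive in a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $X>0$, which has distribution function $F$, tail $\overline F=1-F$, and essential supremum $x_{\max}\le\infty$. Atoms are allowed. There are $k$ servers of speed $1/k$, preemption is free, and $\rho=\lambda\mathbf E[X]<1$. We write $T^{\pi\text{-}k}$ for steady-state response time under policy $\pi$. Define
$$\bar\rho(a)=1-\lambda\int_0^a\overline F(t)\,dt,\qquad \tau(a)=\lambda\int_0^a t\overline F(t)\,dt,\qquad v(a)=\log\frac1{\bar\rho(a)},\qquad L=\log\frac1{1-\rho}.$$
We also treat $v$ as a measure on ages. It has density $\lambda\overline F/\bar\rho$ and total mass $L$.

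### 2.1 Rank Functions and Age Cutoffs

A job's *age* is the service it has received. A SOAP policy [13] maps ages to ranks and serves the $k$ jobs of lowest rank, with ties going to earlier arrivals. It is *monotonic* if its rank function is nondecreasing. We take such functions to be right-continuous. Let
$$\eta(a,b)=\frac{\int_a^b\overline F(t)\,dt}{\overline F(a)-\overline F(b)}.$$
The Gittins rank at age $a$ is $\inf_{b>a}\eta(a,b)$. We consider three monotonic policies.

- The *M-Gittins* rank is the running supremum of the Gittins rank [10].
- The *M-SERPT* rank is the running supremum of $\mathbf E[X-a\mid X>a]$ [14].
- The *foreground-background* (FB) rank is $a$.

The first two are held constant from $x_{\max}$ on.

**Assumption 2.1.** For each monotonic policy considered, every bounded interval of ages is a finite union of intervals on which the rank is constant or strictly increasing.

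This assumption is in force throughout and makes the dynamics elementary. It follows from the standing assumptions of [10], and it always holds for FB.

Adapting a term from [14], we call a maximal interval $[y,z)$ of constant rank a *valley*. A *cut* is a point of $[0,\infty]$ that is not in the interior $(y,z)$ of a valley. The *age cutoffs* of a size $x>0$ are
$$y_x=\sup\{c<x: c\text{ is a cut}\},\qquad z_x=\min\{c\ge x: c\text{ is a cut}\}.$$
Either $y_x=x=z_x$, or $y_x<x\le z_x$, in which case size $x$ belongs to the valley $[y_x,z_x)$.

In these terms, a job of age $a$ is *ahead of* a job of age $a'$ in two cases: some cut $c$ has $a<c\le a'$, or both ages lie in one valley and the first job arrived earlier. Jobs of equal age outside the valleys are *tied*. They share equally the servers left by the jobs ahead of them, using at most one each.

**Definition 2.2.** A monotonic policy has *NBUE valleys* (new better than used in expectation) if, for every valley $[y,z)$ and every $a\in[y,z)$ with $a<x_{\max}$,
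$$\mathbf E[\min\{X,z\}-a\mid X>a]\le\mu:=\mathbf E[\min\{X,z\}-y\mid X>y].$$
We set $\mu_x=\mu$ for sizes in that valley, and $\mu_x=0$ for sizes in no valley.

All three policies above have NBUE valleys (Lemma 6.2).

### 2.2 Single-Server Quantities

Fix a monotonic policy $\pi$ with NBUE valleys. Let $t_k(x)$ be the mean response time of a job of size $x$ under $\pi$-$k$. This is also the mean time that a larger job takes to reach age $x$, so $t_k$ is nondecreasing. The SOAP analysis [13, 14] gives
$$t_1(x)=Q(x)+\frac{x}{\bar\rho(y_x)},\qquad Q(x)=\frac{\tau(z_x)}{\bar\rho(y_x)\bar\rho(z_x)}.\tag{2.1}$$
We write $\bar N=\lambda\mathbf E[t_1(X)]$ for the mean number of jobs under $\pi$-1.

Summing over valleys shows that for each cut $c$,
$$\lambda\mathbf E[\mu_X;X>c]\le\lambda\int_c^\infty\overline F(t)\,dt\le\bar\rho(c).\tag{2.2}$$
Definition 2.2 also gives $\int_y^z(t-y)\overline F(t)\,dt\le\mu\int_y^z\overline F(t)\,dt$, so $\tau(z_x)\le y_x+\mu_x$. Hence $\bar N<\infty$.

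## 3 Main Results

In all of the following, $k$ is fixed, $\mathbf E[X]<\infty$, and Assumption 2.1 holds.

**Theorem 3.1.** *The limit (1.1) holds under any one of the following conditions:*

*(a) $\mathbf E[X^2]<\infty$;*

*(b) $\overline F$ is regularly varying;*

*(c) $X$ has a nonincreasing hazard rate on some interval $[a_0,\infty)$.*

Gittins-1 is optimal among single-server policies that do not see job sizes, and one server can imitate $k$ slower ones. So (1.1) implies that M-Gittins-$k$ is heavy-traffic optimal.

Conditions (a)–(c) are used only to compare two single-server systems. The multiserver comparison needs no tail condition.

**Theorem 3.2.** *There is a function $\varepsilon_k(\rho)$, depending only on $k$ and $\rho$ and tending to $0$ as $\rho\to1$, with the following properties.*

*(i) Every monotonic policy $\pi$ with NBUE valleys, including M-Gittins, M-SERPT, and FB, satisfies*
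$$\mathbf E[T^{\pi\text{-}k}]\le(1+\varepsilon_k(\rho))\,\mathbf E[T^{\pi\text{-}1}].$$

*(ii) If $\pi$ is M-Gittins, then also $\mathbf E[T^{\pi\text{-}k}]\ge(1-\varepsilon_k(\rho))\,\mathbf E[T^{\pi\text{-}1}]$.*

*In particular, (1.1) holds for a given $X$ and $k$ if and only if it holds for that $X$ with $k=1$.*

The exponent $2$ in condition (a) cannot be lowered.

**Theorem 3.3.** *For each $\alpha\in(1,2)$ there is a discrete $X$ with $\overline F(x)=\Theta(x^{-\alpha})$ such that for every $k\ge1$,*
$$\liminf_{\rho\to1}\frac{\mathbf E[T^{\text{M-Gittins-}k}]}{\mathbf E[T^{\text{Gittins-}1}]}>1.$$

### 3.1 Relationship to Prior Work

The closest result is [10, Theorem 3.1], which proves (1.1) for
$$X\in\mathsf{OR}(-\infty,-2)\cup(\mathsf{MDA}(\Lambda)\cap\mathsf{QDHR})\cup\mathsf{Bounded}.$$
These are, respectively, Pareto-like tails of exponent above $2$, lighter tails with roughly decreasing hazard rate, and bounded distributions. All have finite variance. Theorem 3.1(a) therefore contains that result and removes the $\mathsf{QDHR}$ and $\mathsf{Bounded}$ restrictions that its authors asked about.

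The best general bound we know of in the literature is for Gittins [11, 9, 6]:
$$\lambda\mathbf E[T^{\text{Gittins-}k}]\le\lambda\mathbf E[T^{\text{Gittins-}1}]+C(k-1)L,\qquad C\approx3.775.\tag{3.1}$$

- For finite variance, (3.1) and our elementary Lemma 7.2 already show that Gittins-$k$ is heavy-traffic optimal. What is new in case (a) is the conclusion for M-Gittins.
- For tail exponents in $(1,2)$, the two terms on the right of (3.1) have the same order, so it gives only a constant-factor guarantee. Cases (b) and (c) give a ratio of $1$.
- If the hazard rate is nonincreasing everywhere, Gittins and M-Gittins coincide. Theorem 3.1 then shows that Gittins-$k$ itself is heavy-traffic optimal with only a finite mean. An example is $\overline F(x)=(1+x)^{-\alpha}$ for any $\alpha>1$.

On the other hand, (3.1) is explicit and allows partial information about sizes. We obtain no rate for $\varepsilon_k$ and treat only unknown sizes.

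Li [8, Theorem 6] states that a nonpreemptive adaptation of M-Gittins is optimal on a class containing $\mathsf{OR}(-2,-1)$, quoting the optimality of M-Gittins as known. The optimality theorem of [10] does not cover $\mathsf{OR}(-2,-1)$, and Theorem 3.3 shows that this tail condition alone does not imply (1.1).

We borrow several techniques. The tagged job argument comes from [4, 10]. The work decomposition (5.1) comes from [11]. The work integrals in Lemmas 6.3 and 7.2 are variants of the WINE identity [11, 9]. Our deletion of one job to control a covariance is similar in spirit to Hong's deletion of one server in first-come, first-served queues [5].

## 4 Technical Overview

### 4.1 Understanding the Cost of Multiple Servers

For a cut $c$, say that a job is *below $c$* if its age is less than $c$. Let $N_c$ be the number of such jobs, and define
$$I_c=\frac{(k-N_c)^+}{k},\qquad I'_c=\frac{(k-1-N_c)^+}{k},\qquad\theta(c)=\frac{\mathbf E[I'_c]}{\bar\rho(c)}.$$
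Here $I_c$ is the capacity that jobs below $c$ leave unused, and its mean is $\bar\rho(c)$. The part of that capacity that one additional job could not use is $I'_c$. We always have $\theta(c)\le1-1/k$.

Theorem 5.2 gives a multiplicative bound and an additive bound:
$$t_k(x)\le\frac{t_1(x)}{(1-\theta(y_x))(1-\theta(z_x))},\tag{4.1}$$
$$t_k(x)\le t_1(x)+(k-1)\frac{2x+\mu_x}{\bar\rho(y_x)}.\tag{4.2}$$
Let $t_1(x)+\operatorname{err}(x)$ be the smaller right-hand side. Note that $\operatorname{err}$ is nondecreasing within each valley.

Theorem 7.5 states that along any sequence of systems with $\rho\to1$, where $X$ and $\pi$ may vary,
$$\lambda\mathbf E[\operatorname{err}(X)]=o(\bar N).\tag{4.3}$$
When $\bar N/L\to\infty$, the additive bound suffices. When $\bar N=O(L)$, we show that $\theta$ is small at most cuts. The reason is that adding one job turns a state with two free servers into a state with at least one free server. The added job can have any of many size scales, and different scales give different states. So states with two free servers are comparatively rare.

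To compare M-Gittins with other policies, let $r$ be its rank function and put
$$\hat F(a)=\int_0^a\frac{\overline F(t)}{r(t)}\,dt,\qquad\psi(a)=\frac{\hat F(a)-F(a)}{\overline F(a)}.$$
Lemma 6.1 shows that $\hat F\ge F$, with equality at cuts. So $0\le\psi\le1$, and quantile coupling gives a variable $\hat X\le X$ with distribution function $\hat F$. This variable belongs to the same valley as $X$, and equals $X$ outside valleys. Lemma 6.3 shows that $\mathbf E[t_1(\hat X)]$ is a lower bound on optimal mean response time.

### 4.2 From Intermediate Results to Main Results

*Proof of Theorem 3.2.* To obtain uniformity, it suffices to argue along an arbitrary sequence of systems with $\rho\to1$. Part (i) is then (4.3).

For (ii), let $\Delta=(t_1-t_k)^+$. Lemma 6.3 gives $\mathbf E[t_k(\hat X)]\ge\mathbf E[t_1(\hat X)]$, so
$$\mathbf E[\Delta(\hat X)]\le\mathbf E[\operatorname{err}(\hat X)]\le\mathbf E[\operatorname{err}(X)].$$
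We transfer this bound from $\hat X$ to $X$. Fix $\epsilon\in(0,1/2]$ and set $X'=X-\epsilon U(X-y_X)$, where $U$ is an independent uniform variable on $[0,1]$.

Consider a valley $[y,z)$ of rank $r$. By Lemma 6.1, $F(a)-F(y)\le(a-y)\overline F(y)/r$ for $y\le a\le z$. So the density of $X'$ at almost every $a\in(y,z)$ is at most
$$\frac{\mathbf P(a<X\le\min\{z,2a-y\})}{\epsilon(a-y)}\le\frac1\epsilon\min\left\{\frac{2\overline F(y)}r,\frac{\overline F(a)}{a-y}\right\}\le\frac4\epsilon\cdot\frac{\overline F(a)}r.$$
For the last step, use the first entry if $\overline F(a)\ge\overline F(y)/2$. Otherwise $a-y\ge r/2$, and we use the second.

Outside valleys $X'=\hat X$. Hence the law of $X'$ is at most $4/\epsilon$ times the law of $\hat X$.

Because $t_k$ is nondecreasing, (2.1) gives $\Delta(X)\le\Delta(X')+\epsilon(X-y_X)/\bar\rho(y_X)$. Also,
$$\lambda\mathbf E\left[\frac{X-y_X}{\bar\rho(y_X)}\right]\le\lambda\mathbf E\left[\int_0^X\frac{da}{\bar\rho(a)}\right]=L.$$
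Therefore
$$\lambda\mathbf E[\Delta(X)]\le\frac4\epsilon\lambda\mathbf E[\operatorname{err}(X)]+\epsilon L.$$
Apply (4.3) and $L\le8\bar N$ (Lemma 7.2), then let $\epsilon\to0$. ∎

*Proof of Theorem 3.1.* By Theorem 3.2 and Lemma 6.3, it suffices to show that $\int\psi\,dv=o(\bar N)$.

If $X$ has finite variance, then $\int\psi\,dv\le L=o(\bar N)$ by Lemma 7.2. Otherwise, Lemma 6.4 gives $\psi(a)\to0$ as $a\to\infty$. The function $\psi$ does not depend on $\lambda$, and $v(a)$ stays bounded as $\rho\to1$ for each fixed $a$. So $\int\psi\,dv=o(L)$, which is enough because $L\le8\bar N$. ∎

By Theorem 3.2, it is enough to prove Theorem 3.3 for $k=1$. Appendix A does this.

## 5 M/G/k Response Time Bounds

We begin by showing that extra jobs never help. We give departed jobs age $\infty$.

**Lemma 5.1.** *Run two $k$-server systems under the same monotonic policy. Suppose that System 2 has all the jobs of System 1, with the same sizes and arrival times, and possibly others. If no common job is initially older in System 2, then this remains true at all times.*

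*Proof.* By Assumption 2.1, service rates are piecewise constant and right-continuous. So it suffices to consider a moment when the ordering holds and a job $J$ has the same finite age in both systems, and to show that $J$ is served no faster in System 2.

Let $p$ count the jobs ahead of $J$. Let $q$ count the jobs ahead of or tied with $J$, including $J$. The ordering implies that both counts are at least as large in System 2. The service rate of $J$ is $1/k$ times the fraction of $\{p+1,\dots,q\}$ that is at most $k$. This fraction is nonincreasing in both $p$ and $q$. ∎

We next construct the steady state. Choose $b$ with $\rho+(k-1)\lambda\mathbf E[(X-b)^+]<1$. Let $V$ be the sum of $w+(k-1)(w-b)^+$ over the remaining sizes $w$ of all jobs. If $V>(k-1)b$, then either all servers are busy or a job with $w>b$ is in service, so $V$ decreases at rate at least $1$. Starting from empty, $V$ thus exceeds the workload of a stable M/G/1 by at most $(k-1)b$.

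Each idle period of length $k^2b$ in that M/G/1 empties the M/G/k. Hence systems started empty at time $-m$ agree at any given time for all large $m$. Their limit is the steady state. By Lemma 5.1, each job's age in it is a nonincreasing function of the set of other arrivals.

For a cut $c$, let $W_c$ be the service needed for all jobs present to complete or reach age $c$. It drains at rate $1-I_c$, so $\mathbf E[I_c]=\bar\rho(c)$. If $\tau(c)<\infty$, the construction above with sizes truncated at $c$ gives $\mathbf E[W_c]<\infty$. Rate conservation for $W_c^2$ then gives
$$\bar\rho(c)\,\mathbf E[W_c]=\tau(c)+\mathbf E[I_cW_c].\tag{5.1}$$

Finally, let $\Pi$ be the Poisson process of (arrival time, size) pairs, with intensity measure $m$. We use two standard facts [7, Theorems 4.1 and 20.4].

- *Mecke's formula:* for $f\ge0$, we have $\mathbf E\sum_{J\in\Pi}f(J,\Pi\setminus\{J\})=\int\mathbf E[f(J,\Pi)]\,m(dJ)$.
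- *Harris's inequality:* if $f$ is nondecreasing and $g$ is nonincreasing under adding points, and both are bounded, then $\mathbf E[f(\Pi)g(\Pi)]\le\mathbf E[f(\Pi)]\,\mathbf E[g(\Pi)]$.

**Theorem 5.2.** *Every monotonic policy with NBUE valleys satisfies (4.1) and (4.2).*

*Proof.* Write $y=y_x$ and $z=z_x$. We first bound $\mathbf E[W_z]$ in two ways.

Let $w(J,\Pi)$ be the contribution of job $J$ to $W_z$ at time $0$ when the arrivals are $\Pi\cup\{J\}$. By Lemma 5.1, it is nondecreasing in $\Pi$. If it is positive, then $N_z(\Pi\cup\{J\})\ge N_z(\Pi)+1$, so $I_z(\Pi\cup\{J\})\le I'_z(\Pi)$. Mecke's formula and Harris's inequality give
$$\mathbf E[I_zW_z]\le\int\mathbf E[w(J,\Pi)I'_z(\Pi)]\,m(dJ)\le\mathbf E[W_z]\,\mathbf E[I'_z].$$

Alternatively, condition on the ages of the jobs present. The policy sees only ages, so by Definition 2.2 each job contributes at most $y+\mu_x$ to the conditional mean of $W_z$. At most $k-1$ jobs contribute when $I_z>0$. Substituting each estimate into (5.1) yields
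$$\mathbf E[W_z]\le\min\left\{\frac{\tau(z)}{\bar\rho(z)(1-\theta(z))},\ \frac{\tau(z)}{\bar\rho(z)}+(k-1)(y+\mu_x)\right\}.\tag{5.2}$$

Now add a tagged job $J$ of size $x$ at time $0$, and let $T$ be its response time. The *relevant* jobs are $J$, earlier arrivals below $z$, and later arrivals below $y$. They are ahead of all other jobs. Let $D(u)$ be the capacity not spent on relevant jobs at time $u$. Counting relevant work and applying Wald's identity gives, for every $h<\infty$,
$$\bar\rho(y)\,\mathbf E[\min\{T,h\}]\le\mathbf E[W_z]+x+\mathbf E\int_0^TD(u)\,du.\tag{5.3}$$

If $u<T$ and $D(u)>0$, then $J$ is served at rate $1/k$ and $D(u)\le(k-1)/k$. So the integral is at most $(k-1)x$. Letting $h\to\infty$ and using (5.2) proves (4.2). In particular, $\mathbf E[T]<\infty$.

For $u<T$, Lemma 5.1 also gives $D(u)\le I'_y(u)$, where $I'_y(u)$ is evaluated in the system without $J$. The indicator of $\{T>u\}$ is nondecreasing in $\Pi$, and $I'_y(u)$ is nonincreasing. By Harris's inequality,
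$$\mathbf E\int_0^TD(u)\,du\le\int_0^\infty\mathbf P(T>u)\,\mathbf E[I'_y]\,du=\theta(y)\bar\rho(y)\,\mathbf E[T].$$
Combining this with (5.2) and (5.3) proves (4.1). ∎

## 6 Rank Function Bounds

In this section, $r$, $t_1$, and the cuts are those of M-Gittins unless stated otherwise. The first lemma is a geometric form of familiar properties of the Gittins index [1, 3].

**Lemma 6.1.** *We have $\hat F\ge F$, with equality at every cut. Consequently, in a valley $[y,z)$,*
$$\eta(a,z)\le r(y)=\eta(y,z)\le\eta(y,a)\qquad\text{for }y<a<\min\{z,x_{\max}\}.\tag{6.1}$$

*Proof.* Change variables to $s=\int_0^a\overline F(t)\,dt$, and write $F(a)=f(s)$. The function $f$ is nondecreasing and upper semicontinuous on $[0,\mathbf E[X]]$. Its least concave majorant $\hat f$ is continuous, agrees with $f$ at both endpoints, and is affine on each component of the open set $\{\hat f>f\}$.

The reciprocal of the Gittins rank is the supremum of the slopes of chords of $f$ going rightward from $s$. Where $f(s)=\hat f(s)$, this supremum is the right derivative $\hat f'_+(s)$. Inside a component of $\{\hat f>f\}$, the chord to the component's right endpoint has slope above $\hat f'_+(s)$, while $\hat f'_+(s)$ is the value of the supremum at its left endpoint.

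Taking running infima gives $1/r(a)=\hat f'_+(s)$, so $\hat F(a)=\hat f(s)\ge F(a)$. Where the inequality is strict, $r$ is locally constant, so $a$ is not a cut. Finally, (6.1) follows by comparing the increments of $F$ and $\hat F$ between $y$, $a$, and $z$. ∎

**Lemma 6.2.** *M-Gittins, M-SERPT, and FB have NBUE valleys.*

*Proof.* FB has no valleys. For M-Gittins, (6.1) gives
$$\mathbf E[\min\{X,z\}-a\mid X>a]\le r(y)\left(1-\frac{\overline F(z)}{\overline F(a)}\right)\le r(y)\left(1-\frac{\overline F(z)}{\overline F(y)}\right)=\mu.$$

For M-SERPT, let $g(a)=\mathbf E[X-a\mid X>a]$. Since $a+g(a)$ is nondecreasing, $g$ has no downward jumps. So the rank in a valley $[y,z)$ equals $g(y)$, and $g(a)\le g(y)$ there. The left side of Definition 2.2 equals $g(a)-\int_z^\infty\overline F(t)\,dt/\overline F(a)$, which is therefore largest at $a=y$. ∎

**Lemma 6.3.** *Consider a policy that does not see job sizes, on any number of servers of total speed $1$. Let $t(a)$ be the steady-state mean time for a job to reach age $a$. Then*
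$$\mathbf E[t(X)]\ge\mathbf E[t(\hat X)]\ge\mathbf E[t_1(\hat X)]\ge\mathbf E[t_1(X)]-\frac1\lambda\int\psi\,dv.$$

*Proof.* The first inequality holds because $\hat X\le X$.

For the second, Little's law applied to units of work gives $\mathbf E[W_c]=\lambda\int_0^ct(a)\overline F(a)\,da$. Each $c(s)=\inf\{a:r(a)>s\}$ is a cut, and by Fubini's theorem,
$$\lambda\mathbf E[t(\hat X)]=\int_0^\infty\frac{\mathbf E[W_{c(s)}]}{s^2}\,ds.$$
M-Gittins-1 drains $W_{c(s)}$ at rate $1$ whenever it is positive, so it minimizes the integrand for every $s$.

For the third, (2.1) gives
$$\lambda\mathbf E[t_1(X)-t_1(\hat X)]=\lambda\mathbf E\left[\frac{X-\hat X}{\bar\rho(y_X)}\right]\le\lambda\mathbf E\left[\int_{\hat X}^X\frac{da}{\bar\rho(a)}\right]=\int\psi\,dv.\qquad∎$$

**Lemma 6.4.** *If $X$ has infinite variance and satisfies (b) or (c) of Theorem 3.1, then $\psi(a)\to0$ as $a\to\infty$.*

*Proof.* Suppose $\overline F$ is regularly varying with index $-\alpha$. A finite mean forces $\alpha\ge1$. Since $\eta(a,\infty)\ge a\overline F(2a)/\overline F(a)\to\infty$, (6.1) rules out an infinite valley.

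Fix $g>1$. The uniform convergence theorem [2, Theorem 1.5.2] gives
$$\frac{\eta(a,ga)}a\to\frac{\int_1^gt^{-\alpha}\,dt}{1-g^{-\alpha}}\in(0,\infty).$$
A valley with $z\ge g^2y$ has $\eta(z/g,z)\le\eta(y,gy)$ by (6.1), which is impossible for large $y$. So $z/y\to1$ along the valleys. By Lemma 6.1, $\psi$ vanishes outside valleys, and inside them $\psi\le1-\overline F(z)/\overline F(y)\to0$.

Under (c), infinite variance forces the hazard rate $h$ to decrease to $0$. The Gittins rank is bounded on $[0,a_0]$ and equals $1/h$ almost everywhere after that. So eventually $r=1/h$ almost everywhere, which gives $1-\hat F(a)=\int_a^\infty h\overline F=\overline F(a)$ for large $a$. ∎

## 7 Heavy-Traffic Scaling of the Multiserver Error

Throughout this section, $k\ge2$ and $\pi$ is a monotonic policy with NBUE valleys. Define
$$n(x)=\frac{\tau(x)}{x\bar\rho(x)},\qquad\Gamma(x)=\int_0^x\bar\rho(t)\,dt=x\bar\rho(x)+\tau(x).$$
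We will use the elementary relations
$$\lambda x^2\overline F(x)\le2\tau(x),\qquad dv\le2n(x)\frac{dx}x,\qquad d\log\Gamma=\frac{dx}{(1+n(x))\,x}.\tag{7.1}$$

### 7.1 Inserting One Job

Fix a finite cut $b$ and define two steady-state events.

- $A_z$: $N_b\le k-2$, and every job below $b$ has size at most $z$.
- $B_x$: $N_b\le k-1$, and the largest size of a job below $b$ lies in $(x,2x]$.

**Lemma 7.1.** *Let $0<\delta\le1/(2k)$ and $K>0$. There is a constant $\gamma=\gamma(k,\delta,K)>0$ with the following property. If $z$ is a cut, $z<x\le b$, and*
$$\Gamma(z)\le\tfrac14\delta x\bar\rho(x),\qquad\lambda x\overline F(z)\le K\bar\rho(x),\tag{7.2}$$
*then*
$$\mathbf P(B_x)\ge\gamma\,\frac{\lambda x(\overline F(x)-\overline F(2x))}{\bar\rho(x)}\,\bigl(\mathbf P(A_z)-8k^2\delta\bar\rho(b)\bigr).$$

*Proof.* Call a job *small* if its size is at most $z$, and *large* otherwise. Set
$$\kappa=\lambda\overline F(z),\qquad\beta=1-\lambda\mathbf E[X;X\le z],\qquad\iota=\frac{x\bar\rho(x)}{2\beta},\qquad s=\delta\iota.$$
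For $a\ge z$ we have
$$\beta-\bar\rho(a)=\lambda\mathbf E[\min\{X,a\};X>z].\tag{7.3}$$
Taking $a=x$ gives $\bar\rho(x)\le\beta\le(1+K)\bar\rho(x)$. Taking $a=z$ and using (7.1) gives $z\beta\le2\Gamma(z)$. Hence
$$z\le s\le\frac{\iota}{2k}\le\frac x{4k}.$$

*Phases.* A *phase of depth $h$* begins at a stopping time. It ends when the elapsed time, minus the total size of the small jobs that have arrived in it, first reaches $h$. Its length $H_h$ is an M/G/1 busy period started by work $h$, so
$$\mathbf E[H_h]=\frac h\beta,\qquad\operatorname{Var}(H_h)=\frac{h\lambda\mathbf E[X^2;X\le z]}{\beta^3}\le\frac{2h\tau(z)}{\beta^3}.$$

A *reference system* uses $\pi$-$k$, starts empty at the beginning of a phase, and receives only small arrivals. In any final segment of the phase, the small work that arrives is at most the segment's length. Looking back to the last time the reference system had fewer than $k$ jobs, we see that it ends the phase with at most $(k-1)z$ work. Its unused capacity during the phase is therefore at most $h+(k-1)z$.

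*Blocks.* A *block* is a phase of depth $s$ followed by a phase of depth $x/2$. Together they form a phase of depth $s+x/2$. From time $0$ on, we start a block whenever $A_z$ holds and no block is running.

Let $R_1$ and $R_2$ be reference systems started with the first and second phases, respectively, and run until the block ends. The unused capacity of $R_1$ is at most $ks$ in the first phase and at most $x/2+ks\le3x/4$ in the whole block.

By Lemma 5.1, the real system has $N_b\ge N_z\ge$ the number of jobs in either reference system. So in each block $\int I_b\le x$, and $N_b\le k-1$ holds for time at most $kx$.

Let $Y\le kx$ be the time in the second phase during which $R_2$ has at most $k-2$ jobs. The next three estimates hold conditionally on the history at the start of a block.

*Time in $A_z$.* This is at most $k^2s$ in the first phase and at most $Y$ in the second.

*Unused capacity.* Consider the phase of depth $x/2$ that starts with the block, and let $Z$ be the total size of its large arrivals. Initially $W_b\le kz\le\iota/2$, so $\int I_b\ge(x/2-Z)^+-\iota/2$. By (7.3),
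$$\mathbf E[(x/2-Z)^+]\ge\frac x2-\frac x{2\beta}\lambda\mathbf E[\min\{X,x/2\};X>z]=\frac{x\bar\rho(x/2)}{2\beta}\ge\iota.$$
So the mean of $\int I_b$ over the block is at least $\iota/2$.

*Time in $B_x$.* Call the block *successful* if it has exactly one large arrival $J$, and $J$ arrives in the first phase with size in $(x,2x]$. Consider a successful block. After reaching age $z$, job $J$ is served at rate at most $I_z$. Its age is thus at most $z+3x/4<x$, so it stays in the system and below $b$ until the block ends.

The real system drains $W_z$ at least as fast as $R_1$ drains its work. So when the second phase starts,
$$W_z\le(k-1)z+(k-2)z+z\le2ks.$$
During that phase, $W_z$ minus the work in $R_2$ is nonnegative and nonincreasing. It decreases at rate at least $1/k$ whenever $R_2$ has at most $k-2$ jobs but $N_z\ge k-1$. Hence $N_z\le k-2$ for time at least $Y-2k^2s$. At those times $N_b=N_z+1$, and $B_x$ holds.

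Large arrivals are independent of small ones, and the two phases are independent. The mean time in $B_x$ is therefore at least
$$\lambda(\overline F(x)-\overline F(2x))\ \mathbf E[H_se^{-\kappa H_s}]\ \mathbf E\bigl[e^{-\kappa H_{x/2}}(Y-2k^2s)^+\bigr].$$
Jensen's inequality under the size-biased law of $H_s$, together with (7.2), gives
$$\mathbf E[H_se^{-\kappa H_s}]\ge\frac s\beta\exp\left(-\frac{\kappa s}\beta-\frac{2\kappa\tau(z)}{\beta^2}\right)\ge\frac{\delta e^{-K}}{2(1+K)^2}\cdot\frac x{\bar\rho(x)}.$$
Let $h_0=kx^2/(2\beta s)$. Then $\kappa h_0\le kK/\delta$, and Markov's inequality gives $\mathbf P(H_{x/2}>h_0)\le s/(kx)$. Since $Y\le kx$,
$$\mathbf E\bigl[e^{-\kappa H_{x/2}}(Y-2k^2s)^+\bigr]\ge e^{-kK/\delta}\bigl(\mathbf E[Y]-(2k^2+1)s\bigr).$$
The mean time in $B_x$ is thus at least $w\,(\mathbf E[Y]-(2k^2+1)s)$, where
$$w=\gamma\,\frac{\lambda x(\overline F(x)-\overline F(2x))}{\bar\rho(x)},\qquad\gamma=\frac{\delta e^{-K-kK/\delta}}{2(1+K)^2}.$$

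*Summing over blocks.* Let $\nu$ be the mean number of blocks that start in $[0,t]$. The blocks are disjoint and cover all times when $A_z$ holds. At most one of those counted extends past $t$. So
$$t\,\mathbf P(A_z)\le\nu(\mathbf E[Y]+k^2s),\qquad\frac{\nu\iota}2\le t\bar\rho(b)+x,\qquad t\,\mathbf P(B_x)+kx\ge\nu w\bigl(\mathbf E[Y]-(2k^2+1)s\bigr).$$
Using $s=\delta\iota$ and $3k^2+1\le4k^2$, we obtain
$$t\,\mathbf P(B_x)+kx\ge w\bigl(t\,\mathbf P(A_z)-8k^2\delta(t\bar\rho(b)+x)\bigr).$$
Divide by $t$ and let $t\to\infty$. ∎

### 7.2 Typical Ages

We next show that (7.2) can be satisfied at most ages, as measured by $v$. In place of a tail assumption, we use a bound on $\bar N$.

**Lemma 7.2.** *We have*
$$L+\int n\,dv=\int_0^\infty n(x)\frac{dx}x\le8\bar N.$$
*If $X$ is fixed and has finite variance, then $\bar N/L\to\infty$ as $\rho\to1$.*

*Proof.* The equality follows by integrating $n\,dv=(\tau(x)/x)\,d(1/\bar\rho)$ by parts, since $\tau(x)/x$ vanishes at $0$ and at $\infty$. Call the common value $S$.

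Let $U_x$ be the remaining work under $\pi$-1 of the jobs whose size is at most $x$. Each job contributes at most $1$ to $\int_0^\infty U_x\,x^{-2}\,dx$. Comparing with an M/G/1 that receives only these jobs gives
$$\mathbf E[U_{2x}]\ge\frac{\lambda\mathbf E[X^2;X\le2x]}{2(\bar\rho(2x)+2\lambda x\overline F(2x))}\ge\frac{\lambda\mathbf E[X^2;X\le x]}{4\bar\rho(x)},$$
where we used $\bar\rho(x)\ge\bar\rho(2x)+\lambda x\overline F(2x)$. Because $2\tau(x)=\lambda\mathbf E[X^2;X\le x]+\lambda x^2\overline F(x)$,
$$S\le2\int_0^\infty\frac{\mathbf E[U_{2x}]}{x^2}\,dx+\frac L2\le4\bar N+\frac L2.$$
Since $L\le S$, this gives $S\le8\bar N$.

Now suppose $\mathbf E[X^2]<\infty$. If $v(x)\le L-1$, then $\bar\rho(x)\le2\lambda\int_x^\infty\overline F(t)\,dt$, so
$$n(x)\ge\frac{\int_0^xt\overline F(t)\,dt}{2\int_x^\infty t\overline F(t)\,dt}.$$
The right side does not depend on $\lambda$ and diverges as $x\to x_{\max}$. For fixed $x<x_{\max}$, the value $v(x)$ stays bounded as $\rho\to1$. Hence $L^{-1}\int n\,dv\to\infty$. ∎

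For the next two results, take a sequence of systems with
$$L\to\infty\qquad\text{and}\qquad\bar N\le ML\quad\text{for a constant }M.\tag{7.4}$$
In each system, let $\xi$ be a random age with law $dv/L$. We write $\Pr$ for probabilities over $\xi$. Tightness and convergence in probability refer to this sequence. The *span* of a valley $[y,z)$ is $v(z)-v(y)$, and we put $\sigma(x)=v(z_x)-v(y_x)$.

**Lemma 7.3.** *Assume (7.4), and in (b) and (c) fix $\epsilon\in(0,1)$.*

*(a) $n(\xi)$ and $\sigma(\xi)$ are tight.*

*(b) $\bar\rho(\epsilon\xi)/\bar\rho(\xi)$ is tight. Moreover, if $f(\xi)$ is tight or tends to $0$ in probability, where $f$ may depend on the system, then the same holds for $f(\epsilon\xi)$.*

*(c) $\lambda\xi\overline F(y_{\epsilon\xi})/\bar\rho(\xi)$ is tight.*

*(d) For each $\delta\in(0,1)$, $\displaystyle\lim_{\epsilon\to0}\limsup\Pr\bigl(\Gamma(\epsilon\xi)>\tfrac14\delta\xi\bar\rho(\xi)\bigr)=0$.*

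*Proof.* (a) By Lemma 7.2, $n(\xi)$ has mean at most $8M$.

The function $Q$ in (2.1) is nondecreasing. On entering a valley $[y,z)$, it increases by at least
$$\frac{\tau(z)}{\bar\rho(y)}\left(\frac1{\bar\rho(z)}-\frac1{\bar\rho(y)}\right).$$
The Cauchy–Schwarz inequality, applied to $(\min\{X,z\}-y)^+$, gives $(\bar\rho(y)-\bar\rho(z))^2\le2\lambda\overline F(y)\tau(z)$. Summing over valleys, with spans $\sigma$, we get
$$ML\ge\lambda\mathbf E[Q(X)]\ge\frac12\sum e^\sigma(1-e^{-\sigma})^3.$$
So $\Pr(\sigma(\xi)>D)=L^{-1}\sum_{\sigma>D}\sigma$ tends to $0$ uniformly as $D\to\infty$.

(b) If $n(x)\le\Lambda$, then
$$\bar\rho(\epsilon x)\le\frac{\Gamma(x)}{\epsilon x}\le\frac{(1+\Lambda)\bar\rho(x)}\epsilon.$$
This proves the first claim. Combining it with $\overline F(x)\le\overline F(\epsilon x)$ and changing variables gives, for every measurable set $E$,
$$\Pr(\epsilon\xi\in E)\le\Pr(n(\xi)>\Lambda)+(1+\Lambda)\epsilon^{-2}\Pr(\xi\in E).$$
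The second claim follows.

(c) By Definition 2.2, the ages in a valley $[y,z)$ with $\overline F(x)\le\zeta\overline F(y)$ carry at most a fraction $\zeta$ of $\int_y^z\overline F$. They therefore carry at most a fraction $e^\sigma\zeta$ of the valley's $v$-measure. By (a), $\overline F(y_\xi)/\overline F(\xi)$ is tight. By (b), so is $\overline F(y_{\epsilon\xi})/\overline F(\epsilon\xi)$. Finally, (7.1) gives $\lambda\xi\overline F(\epsilon\xi)/\bar\rho(\xi)\le2n(\xi)/\epsilon^2$.

(d) Fix $\Lambda$, let $\delta'=\delta/(4(1+\Lambda))$, and take $\epsilon<\delta'$. The event in (d) implies that $n(\xi)>\Lambda$ or that $\xi$ lies in
$$E=\{x:n(x)\le\Lambda,\ \Gamma(\epsilon x)>\delta'\Gamma(x)\}.$$
For $x\in E$, (7.1) and $1/(1+n)\ge1-n$ give
$$\int_{\epsilon x}^xn(t)\frac{dt}t\ge\log\frac{\delta'}\epsilon.\tag{7.5}$$
For fixed $t$, every $x\in E$ with $\epsilon x\le t\le x$ satisfies $\Gamma(t)\le\Gamma(x)\le\Gamma(t)/\delta'$. On $E$ we have $dv\le2\Lambda(1+\Lambda)\,d\log\Gamma$. So these $x$ have $v$-measure at most $2\Lambda(1+\Lambda)\log(1/\delta')$. Integrating (7.5) over $E$ and using Lemma 7.2 gives
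$$\Pr(\xi\in E)\le\frac{16M\Lambda(1+\Lambda)\log(1/\delta')}{\log(\delta'/\epsilon)}.$$
Let $\epsilon\to0$ and then $\Lambda\to\infty$. ∎

### 7.3 Two Free Servers Are Rare

For a cut $c$, let $p_j(c)=\mathbf P(N_c\le j)/\bar\rho(c)$. Note that $p_{k-1}(c)\le k$ and $\theta(c)\le p_{k-2}(c)$.

**Theorem 7.4.** *Under (7.4), $p_j(y_\xi)\to0$ in probability for each $j\le k-2$.*

*Proof.* We use induction on $j$, starting from $p_{-1}=0$. Fix $\delta\in(0,1/(2k)]$ and $\zeta>0$.

By Lemma 7.3(d) and (c), we can choose $\epsilon$ and then $K$ so that eventually $\Pr(\xi\notin G)\le\zeta$, where $G$ is the set of ages $x$ that satisfy (7.2) with $z=y_{\epsilon x}$. Let $\gamma$ be as in Lemma 7.1. Choose $D$ so large that
$$\Pr(\sigma(\xi)>D/4)\le\zeta\qquad\text{and}\qquad\gamma\,(D/4-1/2)\ge k/\delta.$$

Discarding an event of probability $D/L\to0$, define $\xi'$ by $v(\xi')=v(\xi)-D$. The total variation distance between the laws of $\xi'$ and $\xi$ tends to $0$. By Fubini's theorem, $v((\xi',\xi]\setminus G)$ has mean at most $D\zeta$. So with probability at least $1-10\zeta-o(1)$,
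$$\sigma(\xi)\le D/4,\qquad v((\xi',\xi]\setminus G)\le D/8,\qquad\xi'\in G.$$
We work on this event and set $b=y_\xi$ and $a'=y_{\epsilon\xi'}$.

*States containing only small jobs.* Let
$$\omega(dx)=\frac{\lambda(\overline F(x)-\overline F(2x))}{\bar\rho(x)}\,dx,$$
so that $\omega\le v$. We have
$$\int_{\xi'}^b\frac{\lambda\overline F(2x)}{\bar\rho(x)}\,dx\le\frac12\int_{\xi'}^\infty\frac{\lambda\overline F(u)}{\bar\rho(\min\{u,b\})}\,du\le\frac{v(b)-v(\xi')+1}2.$$
Since $v(b)-v(\xi')\ge3D/4$, it follows that $\omega((\xi',b]\cap G)\ge D/4-1/2$.

For each $x\in(\xi',b]\cap G$, Lemma 7.1 applies with $z=y_{\epsilon x}\ge a'$, and $A_z\supseteq A_{a'}$. Any given state belongs to $B_x$ for a set of $x$ whose $dx/x$-measure is at most $\log2$. Hence
$$k\bar\rho(b)\ge\int_0^\infty\mathbf P(B_x)\frac{dx}x\ge\gamma\,\omega((\xi',b]\cap G)\,\bigl(\mathbf P(A_{a'})-8k^2\delta\bar\rho(b)\bigr).$$
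By the choice of $D$, we get $\mathbf P(A_{a'})\le(8k^2+1)\delta\bar\rho(b)$.

*States containing a larger job.* Choose $\epsilon'\in(0,1)$ with $k\epsilon'Ke^D\le\delta$, and let $a=y_{\epsilon'\xi'}\le b$. Suppose $N_b\le j$ but $A_{a'}$ fails. Then some job below $b$ has size greater than $a'$, and it is served at rate $1/k$. There are two cases.

- Its age is at least $a$. Then $N_a\le j-1$.
- Its age is less than $a$. Jobs of size greater than $a'$ receive service at such ages at mean rate at most $\lambda a\overline F(a')$. Because $\xi'\in G$, this case has probability at most
$$k\lambda a\overline F(a')\le k\epsilon'K\bar\rho(\xi')\le\delta\bar\rho(b).$$

Altogether,
$$p_j(b)\le(8k^2+2)\delta+p_{j-1}(a)\,\frac{\bar\rho(a)}{\bar\rho(b)}.$$
The induction hypothesis and Lemma 7.3(b) give $p_{j-1}(a)\to0$ in probability. Moreover,
$$\frac{\bar\rho(a)}{\bar\rho(b)}\le e^{D+\sigma(\epsilon'\xi')}\,\frac{\bar\rho(\epsilon'\xi')}{\bar\rho(\xi')},$$
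which is tight by Lemma 7.3(a) and (b). Since $\delta$ and $\zeta$ were arbitrary, the induction step is complete. ∎

### 7.4 Summing the Error over Job Sizes

It remains to check that the exceptional cuts contribute little to mean response time.

**Theorem 7.5.** *Along any sequence of systems with fixed $k$ and $\rho\to1$, we have $\lambda\mathbf E[\operatorname{err}(X)]=o(\bar N)$.*

*Proof.* Let $c_i$ be the least cut with $v(c_i)\ge i$, or $\infty$ if there is none. For integers $0\le i\le L$, let *class $i$* consist of the sizes in $(c_i,c_{i+1}]$. These sizes satisfy $i\le v(y_x)\le i+1$. Put $u_i=e^i\lambda c_i\overline F(c_i)$, with $u_i=0$ if $c_i=\infty$. By (2.2),
$$d_i:=\lambda\mathbf E\left[\frac{2X+\mu_X}{\bar\rho(y_X)};\ c_i<X\le c_{i+1}\right]\le e\,(2u_i+3).$$
If $c_i<X$, then $i\le v(y_X)$. So (7.1) gives
$$\sum_iu_i^2\le2\lambda\mathbf E\Bigl[\sum_{i:\,c_i<X}e^{2i}\tau(c_i)\Bigr]\le4\lambda\mathbf E\left[\frac{\tau(z_X)}{\bar\rho(y_X)^2}\right]\le4\bar N.$$
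Since $L\le8\bar N$, there is an absolute constant $C_0$ such that $\sum_id_i^2\le C_0\bar N$ whenever $L\ge1$. By (4.2) and the Cauchy–Schwarz inequality, any $\ell$ classes contribute at most
$$(k-1)\sqrt{C_0\ell\bar N}\tag{7.6}$$
to $\lambda\mathbf E[\operatorname{err}(X)]$.

By passing to subsequences, we may assume that either $\bar N/L\to\infty$ or (7.4) holds. In the first case, (7.6) with $\ell\le L+1$ completes the proof.

In the second case, fix $D>2$. Call class $i$ *good* if both of the following hold:

- it contains no valley of span greater than $D$;
- some age $x$ with $i-1<v(x)<i$ satisfies $\mathbf P(N_{y_x}\le k-2)\le e^{-2D}\bar\rho(x)$.

At most $L/D$ classes fail the first condition. By Theorem 7.4 and the tightness of $\sigma(\xi)$, only $o(L)$ classes fail the second.

In a good class, each cut $c\in[c_i,c_{i+1}]$ has $v(c)\le i+1+D$ and $N_c\ge N_{y_x}$. Hence $\theta(c)\le e^{2-D}$. Applying (4.1) to the good classes and (7.6) to the others gives
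$$\limsup\frac{\lambda\mathbf E[\operatorname{err}(X)]}{\bar N}\le\frac1{(1-e^{2-D})^2}-1+(k-1)\sqrt{\frac{8C_0}D}.$$
Let $D\to\infty$. ∎

## 8 Conclusion

For finite-mean job sizes and under Assumption 2.1, M-Gittins has the same heavy-traffic mean response time on $k$ servers as on one pooled server. Whether it matches Gittins-1 is therefore a single-server question. The answer is yes for finite variance, for regularly varying tails, and for eventually nonincreasing hazard rates. It can be no for other heavy tails.

We leave two questions open. The first is the rate at which $\varepsilon_k(\rho)$ vanishes. The second is whether Gittins-$k$ matches Gittins-1 for every finite-mean distribution. Our proof does not answer it, because both Theorem 5.2 and Lemma 7.1 rely on Lemma 5.1, which requires a monotonic rank function.

## A A Heavy Tail for Which M-Gittins Does Not Match Gittins

We use the M/G/1 SOAP formula [13]. For a job of size $x$, let $R(a)$ be its worst rank from age $a$ until completion. For a rank $R$, define the following quantities.

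- $\rho^{\mathrm{new}}[R]$ is $\lambda$ times the mean service a job receives before its rank is first at least $R$.
- $X_0[R],X_1[R],\dots$ are the amounts of service a job receives in the successive age intervals of rank at most $R$, where interval $0$ starts at age $0$.

The job's mean response time is then
$$\frac{\lambda\sum_j\mathbf E[X_j[R(0)]^2]}{2\,(1-\lambda\mathbf E[X_0[R(0)]])\,(1-\rho^{\mathrm{new}}[R(0)])}+\int_0^x\frac{da}{1-\rho^{\mathrm{new}}[R(a)]}.\tag{A.1}$$

*Proof of Theorem 3.3.* By Theorem 3.2, we may take $k=1$. Let $q=2^{-\alpha}$ and $x_i=2^i-1$, and set $\mathbf P(X=x_i)=(1-q)q^{i-1}$ for $i\ge1$. Then $\overline F(x)=\Theta(x^{-\alpha})$.

Call $[x_{i-1},x_i)$ *stage $i$*. The Gittins rank is $2^{i-1}/(1-q)$ at the start of stage $i$ and decreases within the stage. So the M-Gittins valleys are exactly the stages.

Write $\bar\rho_i=\bar\rho(x_i)=1-\rho+\rho(2q)^i$ and $h_i=\lambda(2q)^i/\bar\rho_i$. Consecutive values of $\bar\rho_i$ differ by a bounded factor. Also, $h_i=\Theta(1)$ while $(2q)^i\ge1-\rho$, and $h_i$ decays geometrically afterward. Hence $\sum h_i$ and $\sum h_i^2$ are both $\Theta(L)$ as $\rho\to1$.

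Because $4q>1$, we have $\tau(x_i)=O(\lambda(4q)^i)$. So (2.1) gives
$$\bar N=O\Bigl(\sum_i(h_i^2+h_i)\Bigr)=O(L).$$

Now consider the policy with rank $i$ on stage $i$, except that the final fraction $\epsilon$ of each stage $i\ge2$ has rank $i-1$. This changes (A.1) in two ways for a job of size $x_i$.

- Old jobs have a second interval of rank at most $i$. It has length $\epsilon2^i$ and is reached with probability $q^i$.
- If $i\ge2$, the job's worst future rank is $i-1$ during its last $\epsilon2^{i-1}$ units of service.

Its mean response time therefore differs from that under M-Gittins by
$$\frac{\lambda\epsilon^2(4q)^i}{2\bar\rho_i\bar\rho_{i-1}}-\mathbf 1(i\ge2)\,\epsilon2^{i-1}\frac{\lambda(2q)^{i-2}}{\bar\rho_{i-1}\bar\rho_{i-2}}.$$
Multiply by $\lambda(1-q)q^{i-1}$ and sum over $i$. For $\rho$ near $1$, the mean number of jobs changes by at most $(C_1\epsilon^2-C_2\epsilon)L$, where $C_1,C_2>0$ depend only on $\alpha$.

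A small fixed $\epsilon$ thus saves $\Omega(L)$ jobs out of $\bar N=O(L)$. Gittins-1 does at least as well as this policy, which proves the theorem. ∎
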